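\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Pol}{\operatorname{Polar}}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cube}{^{\odot3}}

\begin{document}
\title{Learning an Orthogonal Dictionary in $O(\log\log N)$ Shifted Power Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized power method (GPM) learns all $N$ atoms of an orthogonal dictionary together, by alternating a gradient evaluation with a polar decomposition. Its appeal is speed. However, existing guarantees concern one atom, a neighborhood of the solution, or the optimization landscape, and do not bound the number of iterations from a random start. In this paper, we analyze the iteration over the whole orthogonal group. We show that the usual $\ell_3$ and $\ell_4$ iterations need $\Omega(N/\log N)$ steps, even with infinitely many samples. We then show that subtracting an explicit multiple of the iterate from the $\ell_4$ gradient reduces this to at most $2\log\log N$ steps. One run from a uniformly random start, on a fixed batch of $N^{4+\delta}$ samples, approximates all but $o(N)$ atoms with vanishing error. It uses no deflation, resampling or added noise. With $\lceil\log N\rceil$ runs and a convex refinement, the entire dictionary is recovered exactly. The proof tracks individual entries of the iterates and reduces the last polar decomposition to a matching problem on a Poisson tree.
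\end{abstract}

\section{Introduction}
Sparse coding seeks a basis in which each data sample has few nonzero coordinates. For samples $y_1,\dots,y_L\in\mathbb R^N$ and an orthogonal basis, a successful formulation is
\begin{equation}\label{eq:prob}
\underset{D\in\mathbb O(N)}{\text{maximize}}\quad \frac1L\sum_{i=1}^L\|D^Ty_i\|_p^p .
\end{equation}
The GPM \cite{journee} replaces $D$ by the polar factor of the gradient. For $p=4$ this is the matching, stretching and projection (MSP) method \cite{zhai}. For $p=3$ \cite{shen} it is the first stage of the Hierarchical Riemannian Pursuit (HRP) of Xue, Lau and Cai \cite{xue}.

These methods were introduced to avoid computing the atoms one by one. Their analysis has not reached that goal. The guarantee in \cite{xue} is for a single atom on the sphere, with about $N^5$ samples, and the analysis over $\mathbb O(N)$ is left open. Global convergence of MSP is conjectured in \cite{zhai}.

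The difficulty is the polar step, which couples all $N^2$ entries. This coupling is also what the method relies on. Without it, the columns choose atoms independently, and $N$ columns find only a fraction $1-1/e$ of the dictionary. In this paper, we ask whether the polar step really distributes the columns among distinct atoms, and how many iterations this takes.

\subsection{Contributions}
\begin{itemize}
\item {\bf Recovery over the Orthogonal Group in $O(\log\log N)$ Iterations}: We give an explicit sequence of scalar shifts for which one run of the $\ell_4$ GPM from a Haar random start has vanishing root mean square error (RMSE) after at most $2\log\log N$ iterations (Theorem \ref{thm:one}). This is our main result. It holds at every fixed sparsity level $\theta\in(0,1)$.
\item {\bf Exact Recovery of the Entire Dictionary}: A total of $O(\log N\log\log N)$ iterations, followed by $N$ independent linear programs, recovers every atom exactly from $N^{4+\delta}$ samples (Theorem \ref{thm:exact}).
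\item {\bf A Lower Bound without Shifts}: The unshifted $\ell_3$ and $\ell_4$ iterations remain almost orthogonal to every atom for $cN/\log N$ steps (Theorem \ref{thm:slow}). The small iteration counts seen in moderate dimension therefore do not persist as $N$ grows.
\end{itemize}

\subsection{Related Work}
Guarantees over the sphere appear in \cite{sun,bai,xue}. Over $\mathbb O(N)$, global maximizers and local convergence are studied in \cite{zhai,shen}, and the population $\ell_4$ landscape in \cite{liu,jin}. A benign landscape alone gives no rate for an unperturbed iteration, which may stay near saddle points for a long time. We know of no published bound on the number of polar iterations from a random start in growing dimension.

Other algorithms have quantitative guarantees. They include the tensor power method with deflation \cite{anand}, simultaneous iteration with QR factorization and a special initialization \cite{wang}, and spectrally initialized independent component analysis (ICA), which needs only about $N^2$ samples \cite{auddy}. One-unit FastICA in high dimension is studied in \cite{ricci}. Our subject is the dynamics of the whole-dictionary iteration, and we do not improve the best known sample complexity.

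Several of our tools have precedents. Shifts are used in FastICA \cite{hyv} and for tensor eigenvectors \cite{kolda}, and our sequence is inspired by polynomial filtering for matrix power iterations. The tree recursion comes from the work of Aldous \cite{aldous} and W\"astlund \cite{wastlund} on random assignment. Poisson trees describe heavy-tailed matrices in \cite{bcc,abl}, and even and odd truncations bound resolvents in \cite{bls}. The convex refinement is the rounding step of \cite{sun,qu,xue}.

\subsection{Paper Organization and Notations}
Section \ref{sec:prob} states the problem and Section \ref{sec:alg} the scheme. Section \ref{sec:the} gives the recovery guarantees, Section \ref{sec:slow} the lower bound, and Section \ref{sec:con} the conclusion. The longer proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|_\infty$ for the largest absolute entry. The entrywise cube of $V$ is $V\cube$. The orthogonal polar factor of $M$ is $\Pol(M)$, chosen uniformly at random if it is not unique. We put $\ell=\log N$. Limits are taken as $N\to\infty$, and ``with high probability'' means with probability $1-o(1)$. The positive constants $c,C$ may change from line to line and do not depend on $N$ or on the iteration index.

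\section{Sparse Coding Problem}\label{sec:prob}
We observe $y_i=D^*x_i$ for $i=1,\dots,L$, where $D^*\in\mathbb O(N)$ is unknown. The entries of the codes $x_i$ are independent products of a Bernoulli$(\theta)$ variable and a standard Gaussian. The level $\theta\in(0,1)$ is fixed and known. As in \cite{xue}, the error is
\[
\mathrm{RMSE}(D)=\min_{\Pi}\|D-D^*\Pi\|_F/\sqrt N ,
\]
where $\Pi$ ranges over signed permutation matrices. All algorithms below are rotation equivariant, so in the analysis we take $D^*=I$.

\section{Proposed Shifted Power Scheme}\label{sec:alg}
\subsection{Learn the Dictionary}
\subsubsection{Stage One}
Let $Y=[y_1,\dots,y_L]$ and $\kappa=3\theta(1-\theta)$. Up to a factor of four, the gradient of \eqref{eq:prob} for $p=4$ is
\[
G(D)=\tfrac1L\,Y\big((D^TY)\cube\big)^T,\qquad \E\, G(D)=3\theta^2D+\kappa D\cube\quad\text{when }D^*=I .
\]
Draw $D_0$ from Haar measure on $\mathbb O(N)$ and iterate
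\begin{equation}\label{eq:alg}
D_{t+1}=\Pol\big(G(D_t)-\lambda_tD_t\big),\qquad \lambda_t=3\theta^2-\kappa K_t/N,\qquad t=0,\dots,T .
\end{equation}
Setting $\lambda_t=0$ would give MSP.

Let $T$ be the largest integer with $(\ell/5)(4/7)^{T-1}\ge1$. Then $T+1\le2\log\log N$ for large $N$. Define
\[
\rho=\ell^{-0.49},\qquad \gamma=(1+\rho)\sqrt{2\ell},\qquad R_t=N^{\frac15(4/7)^{T-t}},\qquad r_t=R_t^{3/4}=R_{t+1}/R_t ,
\]
and put $\Lambda_0=3\gamma/2$ and $\Lambda_t=(2\gamma/3)R_t/R_1$ for $t\ge1$. The shifts are given by
\begin{equation}\label{eq:shift}
K_0=-\frac{3\gamma^2}{2},\qquad K_t=\frac{\Lambda_t^2}{2(r_t-1)}\quad(1\le t<T),\qquad K_T=0 .
\end{equation}

The three cases have different roles. For $t<T$, an entry $v$ of $\sqrt ND_t$ moves approximately to $v+v^3/(2K_t)$. The first step folds the line at $\gamma$, just above a typical row maximum. This prevents exceptionally large entries from running ahead. The next steps amplify the largest entries of a typical row to $N^{1/5+o(1)}$ and make their ratios diverge. The last step removes the linear term, and the polar decomposition then matches columns to atoms.

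\subsubsection{Stage Two}
Given a unit vector $r$ close to an atom, solve
\begin{equation}\label{eq:lp}
\underset{d}{\text{minimize}}\quad\frac1L\sum_{i=1}^L|d^Ty_i|\qquad\text{subject to}\quad r^Td=1 ,
\end{equation}
and normalize the solution. The full scheme is as follows.

\medskip\noindent{\bf Algorithm 1.}
\begin{enumerate}
\item Split the samples into $\lceil\log N\rceil$ equal batches. Run \eqref{eq:alg} independently on each.
\item Keep the output columns $r$ with $\frac1L\sum_i(r^Ty_i)^4\ge3\theta^2+\kappa\big(1-(1-\theta)^2/20\big)$.
\item Scan these columns, discarding any whose absolute inner product with an earlier survivor exceeds $0.7$.
\item Apply \eqref{eq:lp} to each survivor and collect the results in $\hat D$.
\end{enumerate}

\subsection{Learn the Sparse Code}
The codes are estimated by $\hat x_i=\hat D^Ty_i$. They are exact, up to a common signed permutation, whenever $\hat D$ is.

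\section{Recovery of the Whole Dictionary}\label{sec:the}
\subsection{Approximate Recovery at Stage One}
We first replace $G$ by its expectation. After rescaling and dropping a global sign, the iteration becomes
\begin{equation}\label{eq:pop}
V_0=\sqrt ND_0,\qquad V_{t+1}=\sqrt N\Pol\big(V_t+V_t\cube/K_t\big)\quad(0\le t<T),
\end{equation}
with output $\Pol(V_T\cube)$. Lipschitz constants always refer to the dependence on $V_0$ in Frobenius norm.

\subsubsection{Entrywise Analysis of the GPM}
Define the interaction term $B_t$ by
\begin{equation}\label{eq:B}
V_{t+1}=V_t+V_t\cube/(2K_t)+B_t .
\end{equation}
Call a position $(i,j)$ \emph{heavy} if $|(V_0)_{ij}|>0.99\gamma$, and \emph{light} otherwise. For suitable constants $C_0,C_1\ge1$, put
\[
Z_t=\exp(C_03^t/\ell),\qquad \cL_0=1,\qquad \cL_{t+1}=C_1r_tZ_t^2\cL_t .
\]

\begin{lemma}[Entrywise Evolution]\label{lem:entry}
There is a set $\cG$ of starting points, of probability $1-o(1)$ and invariant under signed permutations of rows and columns, on which the following hold for $0\le t\le T$.
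\begin{enumerate}
\item[(a)] $V_t$ is $\cL_t$-Lipschitz and $|V_t|_\infty\le\Lambda_tZ_t$.
\item[(b)] Each row and column has at most $N^{0.03}$ heavy positions. The sixth powers of its light entries in $V_t$ sum to at most $CN$.
\item[(c)] If $t<T$, then $\|V_t\cube/K_t\|\le C\sqrt N/\ell$. Each entry of $B_t/\Lambda_{t+1}$ is $C\ell^{-3/2}R_t^{-1.2}$-Lipschitz and is at most $C\ell^{-1}R_t^{-1.2}$ in absolute value.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:entry}.\end{proof}

\subsubsection{Analysis of the Last Projection}
Let $\mathbb T$ be the random rooted tree in which the weights of the edges from each vertex to its children form an independent Poisson process of intensity $e^{-u}du$ on $\mathbb R$. Let $\mathbb T_U$ be the component of the root after deleting the edges of weight at most $-U$.

\begin{defn}[Graded Matrices]
Random $N\times N$ matrices $M$ are \emph{graded with rate} $\alpha=\alpha_N\to\infty$ if, for every fixed $U\ge1$, we can write $M=M^\circ+M'$ so that:
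\begin{enumerate}
\item[(i)] $\|M'\|_F\le C\sqrt Ne^{-\alpha U/4}$ with high probability.
\item[(ii)] The bipartite graph of nonzero entries of $M^\circ$, with weights $\alpha^{-1}\log|M^\circ_{ij}|$ and rooted at a uniformly random row, converges locally to $\mathbb T_U$. That is, its weighted neighborhood of each fixed radius converges in distribution.
\end{enumerate}
\end{defn}

\begin{lemma}[The Last Gradient Is Graded]\label{lem:graded}
There are deterministic $\Gamma=N^{1/5+o(1)}$ and $\alpha\to\infty$, with $\alpha=o(\ell)$, such that $V_T\cube/\Gamma^3$ is graded with rate $\alpha$.
\end{lemma}
\begin{proof}See Appendix \ref{app:graded}.\end{proof}

In a graded matrix, a constant fraction of the columns have their largest entry in the same row as another column. The next lemma shows that one polar decomposition resolves almost all of these conflicts.

\begin{lemma}[The Polar Factor Is a Matching]\label{lem:match}
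If $M$ is graded, then $\min_\Pi\|\Pol(M)-\Pi\|_F/\sqrt N\to0$ in probability.
\end{lemma}
\begin{proof}See Appendix \ref{app:match}.\end{proof}

\subsubsection{Statistical Analysis}
\begin{lemma}[Stability under Sampling]\label{lem:sample}
Fix $\delta\in(0,1)$ and let $L\ge N^{4+\delta}$. With high probability, the iterates \eqref{eq:alg} and \eqref{eq:pop} from the same start satisfy
\[
\big\|{-\kappa^{-1}}N^{3/2}\big(G(D_T)-\lambda_TD_T\big)-V_T\cube\big\|_F\le N^{1/2-\delta/4}\,\Gamma^3 .
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:sample}.\end{proof}

\subsubsection{Summary of Stage One}
\begin{theorem}[Approximate Recovery in One Run]\label{thm:one}
Fix $\theta\in(0,1)$ and $\delta>0$, and let $L\ge N^{4+\delta}$. Run \eqref{eq:alg} with the shifts \eqref{eq:shift} from a Haar random start, using the same samples at every step. After $T+1\le2\log\log N$ iterations,
\[
\mathrm{RMSE}(D_{T+1})\to0\quad\text{in probability}.
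\]
\end{theorem}
\begin{proof}
We may assume $\delta<1$. Since $\alpha=o(\ell)$, the error in Lemma \ref{lem:sample}, divided by $\Gamma^3$, can be absorbed into $M'$ in Lemma \ref{lem:graded}. Thus a nonzero multiple of $G(D_T)-\lambda_TD_T$ is graded, and Lemma \ref{lem:match} applies.
\end{proof}

\begin{remark}
The proof uses only the fourth moment tensor of the codes and its concentration. It therefore also covers ICA with i.i.d.\ centered sub-Gaussian sources of variance $\theta$ and fourth cumulant $\kappa\ne0$. In that setting \eqref{eq:alg} is a shifted form of symmetric FastICA.
\end{remark}

\subsection{Refined Recovery at Stage Two}
We use a version of the rounding lemmas of \cite{sun,qu} that covers every fixed $\theta<1$.

\begin{theorem}[Refinement at Stage Two]\label{thm:two}
Let $L/N^3\to\infty$. With high probability, for all $k$ and all unit vectors $r$ with $\|r_{-k}\|\le(1-\theta)|r_k|/3$, the unique solution of \eqref{eq:lp} is $e_k/r_k$. Here $r_{-k}$ is $r$ without its $k$-th coordinate.
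\end{theorem}
\begin{proof}
Assume $r_k>0$ and write $d=e_k/r_k+v$ with $r^Tv=0$. Then $|v_k|\le(1-\theta)\|v_{-k}\|/3$. The objective exceeds its value at $e_k/r_k$ by at least the sample mean of
\[
\operatorname{sign}(x_k)\,v^Tx+\mathbf 1_{\{x_k=0\}}|v^Tx| ,
\]
where $x$ denotes a code and $x_k$ its $k$-th coordinate. The expectation is at least $\theta\sqrt{2/\pi}\,\big(v_k+(1-\theta)\|v_{-k}\|\big)\ge c\|v\|$. By symmetrization and contraction, the largest deviation of the sample mean over unit $v$ has expectation at most $C\sqrt{N/L}$. The sum of these expectations over $k$ tends to zero.
\end{proof}

\subsection{Exact Recovery with Finite Data Samples}
\begin{theorem}[Exact Recovery of All Atoms]\label{thm:exact}
Fix $\theta\in(0,1)$ and $\delta>0$, and let $L\ge N^{4+\delta}$. With high probability, Algorithm 1 returns $D^*$ up to a signed permutation. It uses $O(\log N\log\log N)$ GPM iterations and $N$ linear programs.
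\end{theorem}
\begin{proof}
Each batch has at least $N^{4+\delta/2}$ samples. Fix a small $\varepsilon>0$ depending on $\theta$. By Theorem \ref{thm:one} and exchangeability of the atoms, a run has a column within $\varepsilon$ of $\pm e_k$ with probability at least $1-e^{-2}$. The runs are independent, so all atoms are covered with probability at least $1-1/N$.

By \eqref{eq:tensor} below, the statistic in step 2 is $3\theta^2+\kappa\|r\|_4^4+o(1)$ uniformly in $r$. Hence the covering columns are kept. Every kept column has $\max_kr_k^2\ge\|r\|_4^4\ge1-(1-\theta)^2/10$, so it meets the hypothesis of Theorem \ref{thm:two}. Two kept columns have absolute inner product at least $0.8$ if they are near the same atom, and at most $0.6$ otherwise. Step 3 therefore leaves exactly one column per atom.
\end{proof}

\section{The Unshifted GPM Is Slow}\label{sec:slow}
\begin{theorem}[Lower Bound without Shifts]\label{thm:slow}
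Fix $\theta\in(0,1)$ and $p\in\{3,4\}$. Let $D_t$ be the GPM iterates for the expectation of \eqref{eq:prob}, from a Haar random start. With high probability,
\[
|(D^*)^TD_t|_\infty\le C\sqrt{\log N/N}\qquad\text{for all }t\le cN/\log N .
\]
In particular, $\mathrm{RMSE}(D_t)=\sqrt2-o(1)$ throughout this period.
\end{theorem}
\begin{proof}See Appendix \ref{app:slow}.\end{proof}

\section{Conclusion}\label{sec:con}
We analyzed the GPM over the whole orthogonal group from a random start. The usual iteration needs nearly $N$ steps before any column correlates with an atom. With scalar shifts, it approximates almost the whole dictionary in $O(\log\log N)$ steps.

The results are asymptotic, and the shifts were chosen for the proof rather than tuned for practice. We give no rate for the decay of the RMSE, and the upper bound treats only $p=4$. It remains open whether one run can find every atom in polylogarithmically many steps, and how far the sample size $N^{4+\delta}$ can be reduced for this iteration.

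\appendix
\section{Notations and Technical Lemmas}
\subsection{Notations}
We write $a\asymp b$ if $cb\le a\le Cb$. Since $\log3/\log(7/4)=1.963\ldots$, for large $N$ and $t\le T$,
\begin{equation}\label{eq:sizes}
\log R_t\asymp(7/4)^t,\qquad \Lambda_t\asymp\sqrt\ell R_t,\qquad \ell^{1.96}\le3^T\le\ell^{1.97},\qquad \prod_{t\le T}R_t\le N^{7/15}.
\end{equation}
For $t<T$ we have $|K_t|\asymp\ell R_t^{5/4}\asymp\Lambda_t^2/r_t$ and $R_t\le N^{4/35}$. Every sum $\sum_tC^tR_t^{-c}$ is bounded. Also $3^t/\ell\le C\ell^{-0.03}\log R_t$, so $Z_t=R_t^{o(1)}$ uniformly in $t$. Consequently
\begin{equation}\label{eq:Lt}
cR_t\le\cL_t\le CR_t^{1.01},
\end{equation}
with constants that do not depend on $C_0$ once $N$ is large.

A set of starting points is \emph{admissible} if it has probability at least $1/2$ and is invariant under changes of column signs. A matrix function $\Phi$ is \emph{equivariant} if $\Phi(V_0S)=\Phi(V_0)S$ for all diagonal sign matrices $S$. One sign change swaps the two components of $\mathbb O(N)$. We may therefore compute probabilities of sign-invariant events on $\mathbb{SO}(N)$.

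\subsection{Technical Lemmas}
We use concentration of Haar measure \cite[Theorem 5.17]{meckes}: a function on a product of copies of $\mathbb{SO}(N)$ that is $1$-Lipschitz in Frobenius norm deviates from its mean by more than $s$ with probability at most $2e^{-cNs^2}$.

\begin{lemma}[Concentration on an Admissible Set]\label{lem:conc}
Let $\cG$ be admissible, and work on $\mathbb{SO}(N)$. If a real function $f$ is $\cL$-Lipschitz on $\cG$, then
\[
\Pr\big[\cG,\ |f-\E(f\mid\cG)|>s\cL\big]\le Ce^{-cs^2}.
\]
If $\Phi$ is equivariant, then $\E(\Phi\mid\cG)=0$. If it is also $\cL$-Lipschitz on $\cG$, then $|\Phi|_\infty\le C\sqrt\ell\cL$ and $\|\Phi\|\le C\sqrt N\cL$ on $\cG$, outside an event of probability $N^{-10}$.
\end{lemma}
\begin{proof}
Extend $f$ with the same Lipschitz constant and apply concentration. The mean of the extension is within $C\cL$ of $\E(f\mid\cG)$. Averaging over sign matrices of determinant one gives $\E(\Phi\mid\cG)=0$. The last two bounds follow from union bounds over entries and over $1/4$-nets of the sphere.
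\end{proof}

\begin{lemma}[Operator Norm of a Cube]\label{lem:cube}
Let $V$ be equivariant and $\cL$-Lipschitz on an admissible set, on which the sixth powers in each row and column sum to at most $CN$. Then $\|V\cube\|\le C\sqrt N\cL$ on this set, outside an event of probability $N^{-10}$.
\end{lemma}
\begin{proof}
Let $a,b$ have norm at most one and at most $k\le2N$ nonzero entries, and suppose $|a|_\infty\le\sqrt{2/k}$. The sixth-power constraints define a convex set of matrices. On it, by H\"older's inequality, the squared gradient norm of $V\mapsto a^TV\cube b$ is
\[
9\sum_{ij}a_i^2b_j^2V_{ij}^4\le\frac{18}k\,k^{1/3}(CN)^{2/3}.
\]
To bound the supremum over such $a,b$, it suffices by convexity to take the nonzero entries of $a$ equal to $\pm\sqrt{2/k}$, and, at the cost of a factor two, to take $b$ in a $1/2$-net on its support. The gradient bound still applies. There are at most $\exp(Ck\log(2eN/k))$ choices. Lemma \ref{lem:conc} bounds the supremum by
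\[
C\cL\,(N/k)^{1/3}\sqrt{k\log(2eN/k)},
\]
outside an event of probability $N^{-12}$. The same holds with $a$ and $b$ exchanged.

For an arbitrary unit vector $a$, let $a^{(j)}$ contain the coordinates whose rank by magnitude lies in $[2^j,2^{j+1})$. Then
\[
a^TV\cube b=\sum_j\Big((a^{(j)})^TV\cube b^{(\le j)}+(a^{(<j)})^TV\cube b^{(j)}\Big).
\]
Apply the preceding bound with $k=2^{j+1}$ and sum over $j$.
\end{proof}

We need three facts about the polar factor. First, for invertible $M_1,M_2$ \cite{li},
\begin{equation}\label{eq:li}
\|\Pol(M_1)-\Pol(M_2)\|_F\le\frac{2\|M_1-M_2\|_F}{\sigma_{\min}(M_1)+\sigma_{\min}(M_2)} .
\end{equation}
Second, for small $\|A\|$ the binomial series gives
\begin{equation}\label{eq:series}
\Pol(I+A)=I+\tfrac12(A-A^T)+\mathcal R(A).
\end{equation}
Here $\mathcal R$ is a series of words of length $k\ge2$ in $A,A^T$, whose absolute coefficients at length $k$ sum to at most $C^k$.

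Third, fix a smooth, odd, compactly supported function $\phi$ equal to $1$ on $[1/2,2]$. Let $P$ act on matrices by mapping each singular value $\sigma$ to $\sqrt N\phi(\sigma/\sqrt N)$. Then $P$ is $C$-Lipschitz in Frobenius norm, and
\begin{equation}\label{eq:four}
\|P(M+J)-P(M)-P(\tilde M+\tilde J)+P(\tilde M)\|_F\le C\|J-\tilde J\|_F+\frac{C\|J\|}{\sqrt N}\|M-\tilde M\|_F .
\end{equation}
To see this, write $\phi(H)=\int\hat\phi(\omega)e^{i\omega H}d\omega$ for the symmetric dilation $H$ of $M/\sqrt N$. Duhamel's formula bounds the first derivative in direction $X$ by $C\|X\|_F$, and the second derivative in directions $J,X$ by $C\|J\|\|X\|_F$. Rescaling and integrating gives the claims.

\section{Proof of Lemma \ref{lem:entry}}\label{app:entry}
Each row and column of $V_0$ is a Gaussian vector normalized to length $\sqrt N$. So with high probability $|V_0|_\infty\le\Lambda_0$, and each row and column has at most $N^{0.03}$ heavy positions and sixth-power sum at most $CN$. Start with this set $\cG$.

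We use induction on $t$, removing an invariant set of probability $O(N^{-10})$ at each step. Along with the lemma we prove
\begin{equation}\label{eq:Bbounds}
|B_t|_\infty\le C\ell^{-1/2}R_t^{0.52},\qquad \max_i\|B_t^Te_i\|+\max_j\|B_te_j\|\le C\sqrt N/|K_t| .
\end{equation}
Suppose that $V_t$ is $\cL_t$-Lipschitz, and that (c) and \eqref{eq:Bbounds} hold at all earlier times.

\subsection{Sizes of the Entries}
Fix a position. Let $g,z_s,\beta_s$ be its entries in $V_0$, $V_s/\Lambda_s$ and $B_s/\Lambda_{s+1}$. By \eqref{eq:shift} and \eqref{eq:B},
\begin{equation}\label{eq:scalar}
z_1=f(g/\gamma)+\beta_0,\qquad z_{s+1}=p_s(z_s)+\beta_s\quad(s\ge1),
\end{equation}
where
\[
f(x)=\frac{3x-x^3}2,\qquad p_s(z)=\frac z{r_s}+\Big(1-\frac1{r_s}\Big)z^3,\qquad r_s>2 .
\]
We have $|f|\le1$ on $[-3/2,3/2]$, $|p_s(z)|\le\max(1,|z|)^3$ and $|\beta_s|\le C/\ell$. Hence $|z_t|\le Z_t$ if $C_0$ is large. This completes (a).

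Now let the position be light, so that $|z_1|\le1-c$. On $[0,1]$ we have $p_s(z)\le(z+z^3)/2$. Thus $|z_s|\le1/4$ after a bounded number of steps, and we may also assume that $R_s$ then exceeds a large constant. From that point on,
\[
\begin{aligned}
R_s^{-1/2}<|z_s|\le\tfrac14&\ \Longrightarrow\ |z_{s+1}|\le|z_s|^{5/2}+|z_s|^3+o(1)|z_s|^{2.4}\le z_s^2,\\
|z_s|\le R_s^{-1/2}&\ \Longrightarrow\ |z_{s+1}|\le3R_s^{-1.2}\le R_{s+1}^{-1/2}.
\end{aligned}
\]
Since $2>7/4$, the second case is reached in a bounded number of steps, and it then persists. Therefore $\sum_{s<t}r_sz_s^2\le C$. At step $s\ge1$, the unnormalized entry is multiplied by at most $1+r_sz_s^2$ before $B_s$ is added. It follows that
\[
|(V_t)_{ij}|\le C\Big(|g|+\sum_{s<t}|(B_s)_{ij}|\Big)\qquad\text{at light positions}.
\]
By \eqref{eq:Bbounds}, the sixth powers in a row or column of $B_s$ sum to at most $CN\ell^{-4}R_s^{-0.4}$. Minkowski's inequality now gives (b). All errors entered with a factor $o(1)$, so the constant in (b) does not depend on those in (c) or on $C_0$.

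If $t<T$, the heavy positions add at most $N^{0.03+24/35+o(1)}$. Hence
\begin{equation}\label{eq:six}
\text{every row and column of $V_t$ has sixth-power sum at most }CN .
\end{equation}

\subsection{The Interaction Term}
Let $t<T$ and $K=|K_t|$. Put $Q=V_t/\sqrt N$, $E=V_t\cube/(K_t\sqrt N)$ and $A=EQ^T$. Lemma \ref{lem:cube} and \eqref{eq:Lt} give
\[
\|A\|=\|E\|\le C\cL_t/K\le C/\ell .
\]
By (a), the matrix $V_t\cube/K_t$ is $Cr_tZ_t^2\cL_t$-Lipschitz. So \eqref{eq:li} shows that $V_{t+1}$ is $\cL_{t+1}$-Lipschitz for an absolute constant $C_1$. The matrices $Q,E,A$ are $C\cL_{t+1}/\sqrt N$-Lipschitz.

We claim that, for all $i,j$,
\begin{equation}\label{eq:rows}
\|A^Te_i\|,\ \|AQe_j\|,\ \|Ae_i\|,\ \|A^TQe_j\|\ \le\ C/K .
\end{equation}
The first two are row and column norms of $E$, which \eqref{eq:six} bounds. For the other two, the average of the square over the index is $\|E\|_F^2/N\le C/K^2$. By invariance of $\cG$, each has conditional mean at most $C/K$. Lemma \ref{lem:conc} bounds all deviations by $C\sqrt\ell\,\cL_{t+1}/\sqrt N\le N^{-0.29}$. This is $o(1/K)$, because $K\le C\ell N^{1/7}$.

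Since $Q+E=(I+A)Q$, the expansion \eqref{eq:series} gives
\[
B_t=\sqrt N\big(-\tfrac12QE^TQ+\mathcal R(A)Q\big),\qquad QE^TQ=A^TQ .
\]
The row and column bounds in \eqref{eq:Bbounds} follow from \eqref{eq:rows}.

Next take two starting points in $\cG$ at distance $h$, and mark the second by primes. Telescope the difference of $\sqrt Ne_i^TQE^TQe_j$, keeping primed factors on the left. By \eqref{eq:rows}, the two terms containing $Q-Q'$ are at most $C\cL_th/K$. By Cauchy--Schwarz, the middle term is at most
\[
\frac{C\cL_th}K\Big(\sum_{k,l}Q_{kj}^2\,\big((V_t)_{kl}^4+(V_t')_{kl}^4\big)\,(Q'_{il})^2\Big)^{1/2}.
\]
By \eqref{eq:six}, the matrix of fourth powers has row and column sums at most $CN$, and hence operator norm at most $CN$. The two vectors of squares have norm at most $C/\sqrt N$. So the middle term is also at most $C\cL_th/K$.

Telescope a word of length $k\ge2$ in $\sqrt Ne_i^T\mathcal R(A)Qe_j$ in the same way. Each term has an undifferenced letter next to $e_i^T$ or next to $Qe_j$. By \eqref{eq:rows}, the term is at most $(C/\ell)^{k-2}C\cL_{t+1}h/K$. Summing the series shows that every entry of $B_t$ has Lipschitz constant at most
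\[
C\cL_{t+1}/K\le C\ell^{-1}R_t^{0.52}.
\]
As $B_t$ is equivariant, Lemma \ref{lem:conc} gives the first bound in \eqref{eq:Bbounds}. Dividing by $\Lambda_{t+1}\asymp\sqrt\ell R_t^{1.75}$ gives (c) and closes the induction. \qed

\section{Proof of Lemma \ref{lem:graded}}\label{app:graded}
\subsection{Solving the Scalar Recursion}
Work on $\cG$. Put $m_t=\prod_{1\le s<t}(3-2/r_s)\asymp3^t$ and $m=m_T$. Define $\omega>0$ by $\omega^2=\ell/(150m)$. By \eqref{eq:sizes},
\[
1/\ell\ll\rho^2\ll\omega^2,\qquad \omega^4\ll\rho/\ell,\qquad m\rho^2=o(\ell).
\]
The \emph{window} consists of the positions with $\big||g|/\gamma-1\big|\le\omega$.

Take such a position with $g>0$, and let $\chi_t=\log z_t$. Then $\chi_1=\log f(g/\gamma)+\beta_0+O(\omega^4)$, and $|\chi_1|\le(3/2+o(1))\omega^2$. Suppose $|\chi_t|\le2\omega^2m_t$. Since $m_t/\log R_t$ increases with $t$, we have $|\chi_t|\le\frac1{15}\log R_t$.

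The function $\chi\mapsto\log p_t(e^\chi)$ vanishes at zero and has slope $3-2/r_t$ there. Its second derivative is at most $Ce^{2|\chi|}/r_t\le CR_t^{-0.6}$ on this range. Also $p_t(z_t)\ge R_t^{-1/5}$. By Lemma \ref{lem:entry}(c), $z_{t+1}>0$ and
\[
\chi_{t+1}=(3-2/r_t)\chi_t+\beta_t+O\big(9^t\omega^4R_t^{-0.6}\big).
\]
Dividing by $m_{t+1}$ and summing propagates the assumed bound on $\chi_t$. For either sign of $g$, it also gives
\begin{equation}\label{eq:lin}
\frac{\log|z_T|}m=\log f(|g|/\gamma)+\operatorname{sign}(g)W+O(\omega^4),\qquad W=\sum_{t<T}\frac{\beta_t}{m_{t+1}} .
\end{equation}
The function $W$ is $C\ell^{-3/2}$-Lipschitz on $\cG$.

Outside the window, $|f(g/\gamma)|\le f(1-\omega)$. Each $p_t$ is odd and increasing. So $|z_T|$ is dominated by the solution of \eqref{eq:scalar} with $g/\gamma=1-\omega$ and errors $|\beta_t|$. The same calculation gives
\begin{equation}\label{eq:out}
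|z_T|\le N^{-0.01+o(1)}\qquad\text{outside the window}.
\end{equation}

\subsection{Conditioning on One Entry}
Extend $W$ to all starting points by averaging its largest and smallest Lipschitz extensions. This preserves its symmetries and its Lipschitz constant.

Consider position $(1,1)$. Given $g$, the matrix $D_0$ has the law of $\operatorname{diag}(1,O_1)\,G_g\operatorname{diag}(1,O_2)$. Here $G_g$ is a rotation of the first two coordinates with first entry $g/\sqrt N$, and $O_1,O_2$ are independent Haar matrices. Sign changes of the other rows and columns leave $W$ unchanged, so we may take $O_1,O_2\in\mathbb{SO}(N-1)$.

This representation has two consequences. The odd function $w(g)=\E(W\mid g)$ is $C\ell^{-3/2}$-Lipschitz for $|g|\le\sqrt N/2$. Given $g$, the variable $W-w(g)$ is sub-Gaussian with scale $C\ell^{-3/2}$. By symmetry, $w$ is the same for all positions.

Let $\bar F(x)=\Pr[|g|>x]$, and give each position the weight $u=-\log(N\bar F(|g|))$. Then $\Pr[u>x]=e^{-x}/N$ for $x\ge-\ell$. Define $g_*$ by $\bar F(g_*)=1/N$. The density of $g$ is proportional to $(1-g^2/N)^{(N-3)/2}$. Therefore, uniformly in the window,
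\[
1-g_*/\gamma=(1+o(1))\rho,\qquad u=(1+o(1))\sqrt{2\ell}\,(|g|-g_*).
\]
Put $F(x)=\log f(x/\gamma)+w(x)$. Its slope is $(3+o(1))\rho/\sqrt{2\ell}$ where $u$ is bounded. It is at least $(3-o(1))\rho/\sqrt{2\ell}$ on the part of the window below $g_*$. Define
\[
\Gamma=\Lambda_Te^{mF(g_*)},\qquad \alpha=\frac{9m\rho}{2\ell},\qquad M=V_T\cube/\Gamma^3 .
\]
Since $mF(g_*)=O(m\rho^2)=o(\ell)$, we have $\Gamma=N^{1/5+o(1)}$. Also $c\ell^{0.47}\le\alpha\le C\ell^{0.48}$. In the window, \eqref{eq:lin} becomes
\begin{equation}\label{eq:weights}
\alpha^{-1}\log|M_{ij}|\ \begin{cases}=u+\xi+o(1),&u\text{ bounded},\\ \le(1-o(1))u+\xi+o(1),&u<0,\end{cases}
\end{equation}
where, given $g$, the variable $\xi$ is sub-Gaussian with scale $C\ell^{-1/2}/\rho=C\ell^{-0.01}$.

\subsection{The Graded Decomposition}
Fix $U\ge1$. Call a position in the window \emph{exceptional} if $u\le-U$ and $\xi>|u|/4$. The expected number of exceptional positions is at most
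\[
CN\int_U^\infty\exp\big(x-c\ell^{0.02}x^2\big)\,dx=o(N).
\]
Let $M^\circ$ keep the exceptional positions and those with $u>-U$, and put $M'=M-M^\circ$.

Entries of $M'$ in the window are at most $e^{\alpha u/2}$ in absolute value. On $\cG$, their expected total squared mass is at most $Ne^{-(\alpha-1)U}$. Outside the window, Lemma \ref{lem:entry}(b) and \eqref{eq:out} bound the squared mass of each row by $N^{-0.2+o(1)}+N^{0.03-0.06+o(1)}$. Since $\alpha=o(\ell)$, Markov's inequality gives (i).

For fixed $k$, a $k\times k$ submatrix $X$ of $V_0$ has density proportional to $\det(I-X^TX/N)^{(N-2k-1)/2}$ \cite[Chapter 2]{meckes}. On entries of size $O(\sqrt\ell)$ this is $1+o(1)$ times the Gaussian density. Larger entries can be excluded with any prescribed polynomially small probability. Hence, in the graph $\{u>-U\}$, the expected count of each finite rooted subgraph, with weights in prescribed intervals, has the same limit as for independent entries.

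These limits are the factorial moments of $\mathbb T_U$, and subgraphs containing cycles have vanishing counts. A ball of fixed radius in $\mathbb T_U$ has all exponential moments of its size, so the method of moments gives local convergence. The $o(N)$ exceptional edges miss a typical ball. By \eqref{eq:weights}, the weights in such a ball differ from $\alpha^{-1}\log|M_{ij}|$ by $o(1)$ in probability. This proves (ii). \qed

\section{Proof of Lemma \ref{lem:match}}\label{app:match}
\subsection{A Recursion on the Tree}
Fix $\nu\in\mathbb R$. Write $u_k$ for the weight of the edge from $k$ to its parent. On $\mathbb T$, set $a_v^{(0)}=0$ and
\begin{equation}\label{eq:tree}
a_v^{(R+1)}=\max\Big\{0,\ \max_{k\text{ child of }v}\big(u_k-\nu-a_k^{(R)}\big)\Big\}.
\end{equation}
The even iterates increase, the odd iterates decrease, and the former lie below the latter.

Let $\mu_R=e^{-\nu}\E e^{-a^{(R)}}$. The points $u_k-\nu-a_k^{(R)}$ form a Poisson process of intensity $\mu_Re^{-x}dx$. Computing the law of its maximum gives
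\[
\mu_{R+1}\mu_R=e^{-\nu}(1-e^{-\mu_R}).
\]
The even and odd limits $\mu,\mu'>0$ therefore satisfy $1-e^{-\mu}=1-e^{-\mu'}$, so they are equal. Thus $a_v^{(R)}$ converges almost surely to a solution $a_v(\nu)$ of \eqref{eq:tree}. Moreover,
\[
\Pr[a_v(\nu)=0]=e^{-\mu},\qquad \mu^2=e^{-\nu}(1-e^{-\mu}),
\]
and this probability tends to zero as $\nu\to-\infty$.

The \emph{optimal path} from $v$ moves to the maximizing child until it reaches a vertex with value zero. Call $\nu$ \emph{regular} for $v$ if this path is finite and the maximum in \eqref{eq:tree}, including the option $0$, is attained uniquely at each of its vertices.

Every fixed $\nu$ is almost surely regular. Ties have probability zero because the Poisson intensity has no atoms. The subtrees attached to the points $u_k-\nu-a_k$ are independent of the positions of those points, and their law is that of $\mathbb T$ tilted by $e^{-a}$. This tilt depends only on the positions in the next generation, so the description repeats along the path. At each step, the path therefore stops with a fixed positive probability.

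\subsection{The Critical Value at the Root}
By induction, $a_v^{(R)}(\nu)$ is nonincreasing in $\nu$ and $\nu+a_v^{(R)}(\nu)$ is nondecreasing. Both functions are therefore $1$-Lipschitz, and convergence holds for all $\nu$ simultaneously. For the root $o$, put
\[
\Theta(\nu)=\max_{k\text{ child of }o}\big(u_k-\nu-a_k(\nu)\big).
\]
This function is continuous and tends to $-\infty$ as $\nu\to\infty$. Given $\varepsilon\in(0,1/4)$, choose $U_0\ge1$ with $\Pr[\Theta(-U_0)>0]\ge1-\varepsilon$. On this event there are $\nu_0>-U_0$ and a child $k$ such that
\[
\Theta(\nu_0)=0,\qquad u_k=\nu_0+a_k(\nu_0).
\]

We claim that, almost surely, $\nu_0$ is regular for $k$, the optimal path from $k$ has even length, and $k$ is unique. Given the subtree of a child $k$, the irregular values of $\nu$ form a null set by Fubini's theorem. So does their image under the Lipschitz map $\nu\mapsto\nu+a_k(\nu)$. Near a regular value, $a_k$ is the alternating sum of the quantities $u-\nu$ along the optimal path. The map is thus locally constant if the length is odd, which gives only countably many values. It has slope one if the length is even.

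The weights $u_k$ have a diffuse intensity and are independent of the subtrees, so they avoid these null sets. In particular, each child gives at most one solution $\nu$. The same independence shows that two children almost surely give different solutions. This proves the claim.

We obtain a path $o=v_0,v_1,\dots,v_h$ with $h$ odd and
\begin{equation}\label{eq:alt}
\nu_0=u_{v_1}-u_{v_2}+\dots+u_{v_h}.
\end{equation}
The choice of $v_1$ among the children of $o$, and all maxima at $v_1,\dots,v_h$, are strict. They remain the same when the tree is cut at any sufficiently large depth.

\subsection{From the Path to the Polar Factor}
Decompose $M$ with $U=5U_0$, and let $i$ be the random root row. By Skorokhod's representation, we may assume that its weighted neighborhoods converge almost surely. Work on the event above. Let $M_1,\dots,M_h$ be the absolute entries of $M^\circ$ along the path. As $h$ is odd, the endpoint is a column $j$. Set
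\[
s=\frac{M_1M_3\cdots M_h}{M_2M_4\cdots M_{h-1}}=e^{\alpha(\nu_0+o(1))},
\]
where the second equality uses \eqref{eq:alt}. Consider
\begin{equation}\label{eq:ridge}
\mathcal V=\min_b\ \|e_i-M^\circ b\|^2+s^2\|b\|^2 .
\end{equation}
Deleting columns can only increase $\mathcal V$. Deleting rows other than $i$ can only decrease it. For a large even $R$, it follows that $\mathcal V^-\le\mathcal V\le\mathcal V^+$, where $\mathcal V^+$ and $\mathcal V^-$ are the values for the trees of depths $R$ and $R+1$ around $i$.

On either tree, eliminating variables from the leaves gives
\[
\varrho_v=\Big(1+\sum_{k\text{ child of }v}(M^\circ_{vk}/s)^2\varrho_k\Big)^{-1},\qquad
\mathcal V^\pm=\varrho_o,\qquad s|b_j^\pm|=\varrho_o\prod_{k=1}^h\frac{M_k}s\,\varrho_{v_k},
\]
where $M^\circ_{vk}$ is the entry on the edge $vk$ and $b^\pm$ is the minimizer. By induction from the leaves, $-(2\alpha)^{-1}\log\varrho_v$ converges to the truncated value in \eqref{eq:tree} at $\nu_0$.

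Put $q_k=(M_k/s)^2\varrho_{v_k}$. Strictness of the maxima gives
\[
\varrho_{v_h}\to1,\qquad \varrho_{v_k}q_{k+1}\to1\quad(1\le k<h),\qquad \varrho_o=(1+q_1+o(1))^{-1}.
\]
The choice of $s$ then gives $q_1\to1$. Hence $\mathcal V^\pm\to1/2$, and
\[
(sb_j^+)^2=\varrho_o^2\prod_{k=1}^hq_k\varrho_{v_k}\to\tfrac14 .
\]
If $b$ minimizes \eqref{eq:ridge}, strong convexity gives $s^2\|b-b^+\|^2\le\mathcal V^+-\mathcal V\to0$. Therefore $2s|b_j|\to1$.

Write the singular value decomposition as $M^\circ=\sum_k\sigma_k\varphi_k\psi_k^T$. Then
\[
2sb_j=\sum_k\frac{2s\sigma_k}{s^2+\sigma_k^2}\,\varphi_k(i)\psi_k(j).
\]
The coefficients lie in $[0,1]$, and the two sequences $(\varphi_k(i))_k$ and $(\psi_k(j))_k$ have unit norm. So they agree up to a sign and an $o(1)$ error in norm, and all but $o(1)$ of their squared mass lies on $\sigma_k\ge s/2$.

Let $\eta=e^{-\alpha U_0}\ll s$, and let $\mathcal H$ map each singular value $\sigma$ to $\min(\sigma/\eta,1)$. We have shown that $|\mathcal H(M^\circ)_{ij}|\to1$. Thus the expected number of rows of $\mathcal H(M^\circ)$ with an entry above $1-\varepsilon$ in modulus is at least $(1-\varepsilon-o(1))N$. These entries lie in distinct columns, since $\mathcal H(M^\circ)$ is a contraction. Complete them to a signed permutation $\Pi$, choosing the remaining signs to give nonnegative contributions. Then
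\[
\E\langle\Pi,\mathcal H(M^\circ)\rangle\ge(1-2\varepsilon-o(1))N .
\]

The map $\mathcal H$ divides by $\eta$ and projects onto the operator norm ball, so it is $\eta^{-1}$-Lipschitz in Frobenius norm. By (i), $\|\mathcal H(M)-\mathcal H(M^\circ)\|_F=o(\sqrt N)$ with high probability. The last display therefore also holds for $\mathcal H(M)$. Finally,
\[
\|\mathcal H(M)-\Pi\|_F^2\le2\big(N-\langle\Pi,\mathcal H(M)\rangle\big),
\]
\[
\|\Pol(M)-\mathcal H(M)\|_F^2\le\sum_k\big(1-\sigma_k(\mathcal H(M))\big)\le N-\langle\Pi,\mathcal H(M)\rangle .
\]
Since $\varepsilon$ is arbitrary, the lemma follows. \qed

\section{Proof of Lemma \ref{lem:sample}}\label{app:sample}
For i.i.d.\ centered sub-Gaussian vectors with covariance a fixed multiple of the identity, \cite[Theorem 2.1]{alg} gives
\begin{equation}\label{eq:tensor}
\E\sup_{\|q\|=1}\Big|\frac1L\sum_i(q^Tx_i)^4-\E(q^Tx)^4\Big|\le C\Big(\sqrt{\frac NL}+\frac{N^2}L\Big).
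\end{equation}
Let $\tau=N^{-1/2-\delta/3}$. For $V\in\sqrt N\,\mathbb O(N)$, write
\[
\kappa^{-1}N^{3/2}\big(G(V/\sqrt N)-3\theta^2V/\sqrt N\big)=V\cube+\Delta(V).
\]
The map $\Delta$ applies the same cubic map to every column. By \eqref{eq:tensor}, polarization and Markov's inequality, with high probability $\Delta$ is $\tau$-Lipschitz and $\|\Delta(V)\|_F\le\tau N$. Fix such data.

Let $\hat V_0=V_0$ and $\hat V_t=-\sqrt ND_t$ for $t\ge1$. The sign accounts for $K_0<0$. Put $X_t=\hat V_t-V_t$, and let
\[
J_t=X_t+\big(\hat V_t\cube-V_t\cube+\Delta(\hat V_t)\big)/K_t
\]
be the difference between the two matrices projected at step $t$. Both $X_t$ and $J_t$ are equivariant.

We show by induction that $X_t$ is $\varepsilon_tR_t$-Lipschitz on an admissible subset of $\cG$ of probability $1-o(1)$, where
\[
\varepsilon_0=\tau,\qquad \varepsilon_{t+1}=C\varepsilon_tR_{t+1}^{1.02}.
\]
By \eqref{eq:sizes}, $\varepsilon_t\le\tau N^{0.48}=o(1)$ for all $t\le T$.

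Assume the claim at time $t$. Lemma \ref{lem:conc} gives $|X_t|_\infty\le C\varepsilon_t\Lambda_t$. Expand $\hat V_t\cube-V_t\cube$ in powers of $X_t$ and use Lemma \ref{lem:entry}(a). Its Lipschitz constant is at most $C\varepsilon_t\Lambda_t^2Z_t^2\cL_t$. Hence $J_t$ is $C\varepsilon_t\cL_{t+1}$-Lipschitz, and Lemma \ref{lem:conc} gives
\[
\|J_t\|/\sqrt N\le C\varepsilon_t\cL_{t+1}=o(1).
\]
By Lemma \ref{lem:entry}(c), both rescaled projections now coincide with $P$. Inequality \eqref{eq:four} shows that $X_{t+1}$ is $C\varepsilon_t\cL_{t+1}^2$-Lipschitz. By \eqref{eq:Lt}, this closes the induction.

In particular, $|\hat V_t|_\infty\le2\Lambda_tZ_t$ for all $t\le T$. Since $P$ is Lipschitz,
\[
\|X_{t+1}\|_F\le Cr_tZ_t^2\|X_t\|_F+C\tau N .
\]
Thus $\|X_T\|_F\le\tau N^{1+1/5+o(1)}$, and
\[
\|\hat V_T\cube+\Delta(\hat V_T)-V_T\cube\|_F\le\tau N^{1+3/5+o(1)}\le N^{1/2-\delta/4}\Gamma^3 . \qed
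\]

\section{Proof of Theorem \ref{thm:slow}}\label{app:slow}
Call a unit vector $q$ \emph{flat} if $|q|_\infty^2\le\varepsilon:=C_2\ell/N$, where $C_2$ is a large constant. We claim that a positive multiple of the population gradient has the form $q+H(q)$, where $H$ is odd and $C\varepsilon$-Lipschitz on flat vectors. For $p=4$, take $H(q)=\theta^{-1}(1-\theta)q\cube$.

For $p=3$, the objective is a multiple of $\Psi(q\odot q)$. Here $\Psi(s)=\E(\sum_kb_ks_k)^{3/2}$, with independent Bernoulli$(\theta)$ variables $b_k$. Replace $x^{3/2}$ by a smooth function that agrees with it for $x\ge\theta/2$. This changes the gradient and Hessian in $q$ by $O(e^{-c/\varepsilon})$ at flat vectors and on short segments between them. The effect on the Lipschitz constant is therefore negligible, using the Hessian for nearby pairs and the gradient for distant pairs.

If $\sum_ks_k=1$ and $0\le s_k\le\varepsilon$, the sum $\sum_kb_ks_k$ has mean $\theta$ and variance at most $\varepsilon$. Taylor expansion gives
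\[
\partial_i\Psi=\tfrac32\theta^{3/2}+O(\varepsilon),\qquad
\partial_i\partial_k\Psi=\tfrac34\theta^{3/2}+O(\varepsilon)\quad(i\ne k),\qquad \partial_i^2\Psi=O(1).
\]
For two such points $s,s'$, the constant term cancels because $\sum_k(s_k-s_k')=0$. So
\[
|\partial_i\Psi(s)-\partial_i\Psi(s')|\le C|s_i-s_i'|+C\varepsilon\|s-s'\|_1 .
\]
The $i$-th gradient entry is proportional to $q_i\,\partial_i\Psi(q\odot q)$, and the claim follows.

Suppose that $\sqrt ND_t$ has Lipschitz constant at most $2$ on an admissible set. By Lemma \ref{lem:conc}, after removing an event of probability $O(N^{-10})$, all its columns are flat and $\|H(D_t)\|\le C\varepsilon$, with $H$ applied columnwise. By \eqref{eq:li}, the next step multiplies the Lipschitz constant by at most $(1+C\varepsilon)/(1-C\varepsilon)$. The constant starts at $1$, so it stays below $2$ for $c/\varepsilon$ steps. All columns remain flat during these steps. \qed

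\end{document}
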